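\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\hErr}{\widehat{\mathrm{Err}}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\hmu}{\hat\mu}
\newcommand{\hM}{\hat M}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}{\mathbb{I}}

\title{The price of model search in estimating prediction error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately the prediction error of a fit can be estimated from the
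Gaussian data that were used to select it. Our first result covers every
penalized least squares search, convex or not, including best subset selection.
With $n$ observations and a design of rank $r$, an estimator that uses
$O(\log n)$ refits has error $O(n^{1/2}r^{1/3}\log n)$ in $L^3$. The number of
variables, the size of the selected model and the correlations in the design are
unrestricted. The rate is minimax optimal up to the logarithm, already for best
subset selection. Our second result covers arbitrary selection among $e^L$
models, run on data perturbed by noise of variance $\alpha\in[0,1]$. The minimax
mean squared error for the prediction error per observation is of order
$\min(L,1/\alpha)/n$ whenever $\min(L,1/\alpha)\le n^{2/3}$. In this range no
estimator improves on the better of $C_p$ and additive randomization, even with
full knowledge of the selection rule. The known rate $n^{-1/2}$ is therefore
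exact when $L\asymp\sqrt n$, and is unattainable for unrestricted search, where
the minimax risk is at least of order $n^{-1/3}$.
\end{abstract}

\section{Introduction}

We observe
\begin{equation}\label{eq:model}
y=\mu+\eps,\qquad \eps\sim N(0,\sigma^2I_n),
\end{equation}
with $\mu$ unknown and $\sigma$ known. Unless stated otherwise, $\sigma=1$. An
analyst searches through a collection of models and reports a fit
$\hmu=\hmu(y)$. Its prediction error on an independent copy $y_{new}$ of $y$ is
\begin{equation}\label{eq:err}
\Err=\E\big[\|y_{new}-\hmu\|^2\,\big|\,\hmu\big]=n+\|\hmu-\mu\|^2 .
\end{equation}
If $\hmu$ is the projection of $y$ on a fixed subspace and $\|\mu\|^2=O(n)$, then
$C_p$ \cite{mallows} estimates $\Err/n$ with mean squared error $O(n^{-1})$. How
much of this accuracy is lost when the subspace is found by a search?

Tian \cite{tian} proposed to run the search on a randomized response $y+\omega$.
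She obtained the rate $n^{-1/2}$ for general selection rules, and interpreted
the lost factor $\sqrt n$ as the price of the search. The analysis in the arXiv
version of that paper makes two assumptions. The first is that the search is
small: it selects at most $K$ of $p$ variables, with $K^2\log p=O(\sqrt n)$. The
second is that the squared distance from $\mu$ to the selected subspace is
$O(\sqrt n)$ in $L^2$. Together these force $\Err=n+O(\sqrt n)$ in $L^2$. They
thus leave open what the price is when the fit may be poor or the search is
large, and whether any price is necessary.

Our target is the error of the reported fit, as in the literature on loss
estimation \cite{johnstone}, whereas \cite{tian} targets $\E[\Err]$. Under the
assumptions above, the two differ by $O(\sqrt n)$. Without them, $\E[\Err]/n$
need not be estimable. For example, report $y$ if $\|y\|^2>3n/2$ and $0$
otherwise, and take two means on the same ray with $\|\mu\|^2=n/2\pm\sqrt n$.
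They are a bounded distance apart, yet by the central limit theorem their
expected errors differ by an amount of order $n$.

Earlier approaches fall into three groups.
\begin{description}
\item[Covariance penalties.] Stein's formula \cite{stein} applies to almost
differentiable fits, and Bellec and Zhang \cite{bellec} quantify its accuracy. A
search creates jumps, which add search degrees of freedom \cite{tibshirani}.
Mikkelsen and Hansen \cite{mikkelsen} express these through boundary integrals.
Their method for the relaxed Lasso extends only partly to best subset selection.
\item[Perturbation methods.] These refit on noisier data \cite{breiman,ye,tian}.
The coupled bootstrap \cite{oliveira} is unbiased for the risk at an inflated
noise level. Antithetic randomization \cite{liu} removes the resulting trade-off
for smooth fits.
\item[Bounds on the effect of the search.] The bias of a minimized $C_p$ or SURE
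criterion is studied in \cite{rosset}, and is bounded in terms of the number of
candidates in \cite{cauchois}.
\end{description}
None of these works determines a minimax rate for a discontinuous search. We do
so in two settings.

The first is a search that minimizes a penalized residual sum of squares. We
estimate $\Err$ from the optimal \emph{values} of the search at $O(\log n)$
perturbed responses. For a design of rank $r$, we show that
\[
\|\hErr-\Err\|_{L^3}\le C\,n^{1/2}r^{1/3}\log n
\]
(Theorem~\ref{thm:upper}). In particular $\hErr/n$ is consistent for best subset
selection however many variables are searched or selected. A lower bound for
best subset selection matches this up to the logarithm (Theorem~\ref{thm:best}).

The second is an arbitrary rule that chooses among $e^L$ projections after
seeing $y+\omega$, where $\omega\sim N(0,\alpha I)$. We show that the minimax
mean squared error for $\Err/n$ is of order
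\[
\frac{\min(L,1/\alpha)}{n}\qquad\text{when }\min(L,1/\alpha)\le n^{2/3}
\]
(Theorem~\ref{thm:arbitrary}). Without randomization this rate is attained by
$C_p$, which ignores the search. The lower bound holds in a correctly specified
linear model with fewer than $n$ equicorrelated predictors.

Our upper bound uses Pisier's Gaussian interpolation \cite{pisier} and a choice
of scale in the spirit of Lepski \cite{lepski}. Our lower bounds use random
codes near their decoding threshold. That this threshold has width $d^{-1/2}$ in
dimension $d$ is familiar in information theory \cite{ppv,dytso}. The closest
lower bounds are those of Gastpar et al.\ \cite{gastpar} and Feldman et al.\
\cite{feldman}, for test error under i.i.d.\ sampling. They make a true and a
spurious candidate equally plausible with constant probability. With Gaussian
noise the corresponding event in our construction is rare, and its probability
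is the source of the exponents $1/3$ and $2/3$.

\subsection{Organization}

Section~\ref{sec:method} constructs the estimator for penalized search, and
Section~\ref{sec:tradeoff} bounds its error. Section~\ref{sec:best} shows that
the rate is optimal. Section~\ref{sec:arbitrary} treats arbitrary selection
rules, with a consequence for confidence intervals after selection.
Section~\ref{sec:discussion} states what remains open, and
Section~\ref{sec:proofs} contains the deferred proofs.

Throughout, $n\ge3$, $\|\cdot\|$ is the Euclidean norm, and
$\|U\|_{L^m}=(\E|U|^m)^{1/m}$. The letters $C$ and $C'$ denote positive
constants that may change between occurrences. They depend on nothing except the
constant $B$ in Assumption~\ref{A:size}.

\section{An estimator based on optimal values}\label{sec:method}

\begin{assumption}\label{A:pen}
There is a function $\pen:\R^n\to[0,\infty]$ such that, for every $y$, the
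measurable fit $\hmu(y)$ attains
\[
Q(y)=\min_{v\in\R^n}\big\{\|y-v\|^2+\pen(v)\big\}.
\]
\end{assumption}

No convexity or continuity is required of $\pen$. A penalty $h$ on regression
coefficients corresponds to $\pen(v)=\inf\{h(\beta):X\beta=v\}$. Thus the
assumption covers best subset selection in constrained or Lagrangian form,
selection by AIC or BIC from any list of models, and global minimizers of
nonconvex regression criteria. We write $r\ge1$ for the dimension of a subspace
$V$ that contains $\{\pen<\infty\}$. In regression we can take
$r=\mathrm{rank}(X)$, and $r=n$ is always allowed.

\begin{assumption}\label{A:size}
$Q(\mu)\le Bn$ for a constant $B\ge1$.
\end{assumption}

This fixes the scale of the problem, and allows $\|\hmu-\mu\|^2$ to be of order
$n$. It holds whenever $\pen(0)=0$ and $\|\mu\|^2\le Bn$.

The number $\sqrt{Q(y)}$ is the distance from $(y,0)$ to the set of points
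$(v,\sqrt{\pen(v)})$ in $\R^{n+1}$. Hence $\sqrt Q$ is $1$-Lipschitz, and for
every $z$,
\begin{equation}\label{eq:growth}
\sqrt{Q(\mu+z)}\le\sqrt{Bn}+\|z\|,\qquad
\|\hmu(\mu+z)-\mu\|\le\sqrt{Bn}+2\|z\|.
\end{equation}

For any fit, expanding the square gives
\begin{equation}\label{eq:identity}
\Err=\|y-\hmu\|^2+n-\|\eps\|^2+2\ip{\hmu-\mu}{\eps}.
\end{equation}
The last term is the difficult one. For a penalized search, it is determined by
the slope of $Q$ as the noise $\eps$ is stretched. We cannot stretch $\eps$,
because we do not know $\mu$. We can, however, add independent noise that
produces the same increase in variance. For $0<s\le1$, draw
$\omega\sim N(0,(2s+s^2)I)$ independently of $y$, and set
\begin{equation}\label{eq:Ts}
T_s=\|y-\hmu(y)\|^2+(2+s)n-\frac{Q(y+\omega)-Q(y)}{s}.
\end{equation}
The next lemma splits the error of $T_s$ into a term of known sign and a term
that will turn out to be small. For $\rho>0$, write
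\[
D(\rho)=\ip{\hmu(\mu+\rho\eps)-\mu}{\eps}.
\]

\begin{lemma}\label{lem:decomp}
The function $D$ is nondecreasing, and $T_s-\Err=b_s+\xi_s$, where
\begin{gather}
0\le b_s\le2\{D(1+s)-D(1)\},\label{eq:b}\\
\xi_s=(1+s)(n-\|\eps\|^2)-\frac{Q(y+\omega)-Q(\mu+(1+s)\eps)}{s}.\label{eq:xi}
\end{gather}
\end{lemma}

\begin{proof}
The function
\[
\psi(\rho)=\rho^2\|\eps\|^2-Q(\mu+\rho\eps)
=\max_v\big\{2\rho\ip{v-\mu}{\eps}-\|v-\mu\|^2-\pen(v)\big\}
\]
is convex, and $2D(\rho)$ is a subgradient at $\rho$. So $D$ is nondecreasing,
and $b_s=\{\psi(1+s)-\psi(1)\}/s-2D(1)$ satisfies \eqref{eq:b}. By the
definition of $\psi$,
\[
\frac{Q(\mu+(1+s)\eps)-Q(y)}{s}=(2+s)\|\eps\|^2-2D(1)-b_s .
\]
Insert this into \eqref{eq:Ts} and subtract \eqref{eq:identity}.
\end{proof}

We will see that $\xi_s$ has size $\sqrt{n/s}$. Since $b_s\ge0$, adding a margin
to $T_s$ gives an upper confidence bound for $\Err$ at every scale $s$. Our
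estimator is the smallest of these bounds.

\medskip
\noindent\textbf{Algorithm 1.} Let $J=\lceil\log_4n\rceil$.
\begin{enumerate}
\item Run the search on $y$, and record $\hmu(y)$ and $Q(y)$.
\item For $j=0,\dots,J$, let $s_j=4^{-j}$ and $t_j=\sqrt{n/s_j}\,\log n$. Compute
$T_{s_j}$ from \eqref{eq:Ts}, using one draw of $\omega$.
\item Return $\hErr=\min_{0\le j\le J}\,(T_{s_j}+t_j)$.
\end{enumerate}
The reported fit is not randomized. The perturbed responses serve only to
assess it.

\section{Bias, variance and the scale of the randomization}\label{sec:tradeoff}

The accuracy of $\hErr$ depends on how fast the degrees of freedom grow with the
noise level. Let $f(\rho)=\E D(\rho)$. Then $f(\rho)=\rho\,\df(\rho)$, where
$\df(\rho)$ is the usual covariance degrees of freedom of $\hmu$ when
$\sigma=\rho$. Define
\[
\kappa=\sup_{0<s\le1}\frac{f(1+s)-f(1)}{s}.
\]
This quantity depends on $\mu$, and Algorithm 1 does not use it.

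\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{A:pen} and~\ref{A:size},
\[
\|\hErr-\Err\|_{L^3}\le C\big\{n^{1/2}+(n\kappa)^{1/3}\big\}\log n
\le C'n^{1/2}r^{1/3}\log n .
\]
In addition, $\Pp(\hErr<\Err)\le Cn^{-3}$.
\end{theorem}

The proof uses two lemmas, which are proved in Section~\ref{sec:proofs}.

\subsection{Bias}

By \eqref{eq:b} we have $\E b_s\le2\kappa s$. The fit may jump, but $f$ is an
average against a Gaussian density, and this limits its slope.

\begin{lemma}\label{lem:bias}
Under Assumptions~\ref{A:pen} and~\ref{A:size}, $|f(\rho)|\le C\sqrt{nr}$ for
$1\le\rho\le4$, and $\kappa\le Cr\sqrt n$.
\end{lemma}

\subsection{Variance}

The term $\xi_s$ involves the search only through $Q$, which is locally
Lipschitz. It is therefore unaffected by jumps in the fit.

\begin{lemma}\label{lem:var}
Under Assumptions~\ref{A:pen} and~\ref{A:size},
$\|\xi_s\|_{L^m}\le C\sqrt{mn/s}$ for $0<s\le1$ and $2\le m\le4n$.
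\end{lemma}

\subsection{The trade-off}

Balancing $\kappa s$ against $\sqrt{n/s}$ suggests an error of
$(n\kappa)^{1/3}$. At a fixed scale this argument controls only the first
moment, since $b_s$ can be of order $n$ when $y$ is close to a jump. The minimum
in Algorithm 1 deals with such $y$ by passing to a finer scale.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $b_j,\xi_j$ for $b_{s_j},\xi_{s_j}$, and put
\[
\Xi=\max_j(|\xi_j|-t_j)_+,\qquad U=\min_j(b_j+2t_j).
\]
Since $\hErr-\Err=\min_j(b_j+\xi_j+t_j)$ and $b_j\ge0$, we have
\begin{equation}\label{eq:sandwich}
-\Xi\le\hErr-\Err\le U+\Xi .
\end{equation}

Take $m=\lceil\log n\rceil+3$. Lemma~\ref{lem:var} gives
\[
\E(|\xi_j|/t_j)^m\le\big(C/\sqrt{\log n}\big)^m\le C'n^{-4}.
\]
Consequently $\Pp(\Xi>0)\le Cn^{-3}$, which proves the last assertion. Also,
since $t_j\le2n\log n$,
\[
\E\Xi^3\le\sum_jt_j^3\,\E(|\xi_j|/t_j)^m\le C .
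\]

To bound $U$, consider the first $j$ for which $b_j\le t_j$. If $j=0$, then
$U\le3t_0$. If $j\ge1$, then $U\le3t_j=6t_{j-1}$ and $b_{j-1}>t_{j-1}$. If there
is no such $j$, then $b_J>t_J$ and $U\le3b_J$. In all cases,
\begin{equation}\label{eq:U}
U^3\le27t_0^3+216\sum_{j<J}t_j^3\,\ind(b_j>t_j)+27b_J^3\,\ind(b_J>t_J).
\end{equation}
By Markov's inequality, every scale obeys the same bound:
\[
t_j^3\,\Pp(b_j>t_j)\le2\kappa s_jt_j^2=2n\kappa\log^2n .
\]
For the last term of \eqref{eq:U}, \eqref{eq:growth} and \eqref{eq:b} give
$b_J\le C(n+\|\eps\|^2)$, so $\|b_J\|_{L^m}\le Cn$. As $t_J\ge n\log n$,
\[
\E\big[b_J^3\,\ind(b_J>t_J)\big]\le(n\log n)^3(C/\log n)^m\le C'.
\]
Thus $\E U^3\le C(n^{3/2}+n\kappa)\log^3n$. With \eqref{eq:sandwich} this proves
the first inequality of the theorem. The second follows from
Lemma~\ref{lem:bias}.
\end{proof}

Taking expectations in \eqref{eq:identity}, we see that
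$(\hErr-\|y-\hmu\|^2)/2$ estimates the degrees of freedom of the search, with
bias $O(n^{1/2}r^{1/3}\log n)$.

Because $f$ is monotone and bounded, it can be steep at only a few noise levels.
At the others the same estimator does better.

\begin{corollary}\label{cor:most}
Fix a penalty and a mean that satisfy Assumptions~\ref{A:pen} and~\ref{A:size},
and let $0<\eta<1$. For every $\sigma\in[1,2]$ outside a set of Lebesgue measure
at most $\eta$, Algorithm 1, applied in units of $\sigma$, has $L^3$ error at
most $C\eta^{-1/3}n^{1/2}r^{1/6}\log n$.
\end{corollary}

\begin{proof}
After rescaling, $\kappa$ becomes
$\kappa_\sigma=\sup_{0<u\le\sigma}\{f(\sigma+u)-f(\sigma)\}/u$. The
Hardy--Littlewood maximal inequality for the Stieltjes measure of $f$ on $[1,4]$
shows that $\{\sigma\in[1,2]:\kappa_\sigma>t\}$ has measure at most
$C\{f(4)-f(1)\}/t\le C'\sqrt{nr}/t$. Take $t=C'\sqrt{nr}/\eta$ and apply
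Theorem~\ref{thm:upper}.
\end{proof}

Up to logarithms, the mean squared error of $\hErr/n$ is therefore
$O(n^{-1/3})$ in every case, and $O(n^{-2/3})$ at most noise levels.

\section{Optimality for best subset selection}\label{sec:best}

\begin{theorem}\label{thm:best}
For every $1\le r\le n$ there is a design of rank at most $r$ such that, for best
subset selection of size one,
\[
\inf_T\sup_{\|\mu\|^2\le n}\|T-\Err\|_{L^q}\ge C^{-1}n^{1/2}r^{(q-1)/(2q)},
\qquad q\ge1 .
\]
The infimum is over all estimators, randomized or not.
\end{theorem}

At $q=3$ the bound is $n^{1/2}r^{1/3}$, which matches Theorem~\ref{thm:upper} up
to the logarithm. These examples have $\kappa\le Cr\sqrt n$ by
Lemma~\ref{lem:bias}. Varying $r$ shows that the dependence $(n\kappa)^{1/3}$ is
also optimal, over the whole range $\sqrt n\lesssim\kappa\lesssim n^{3/2}$.

Both of our lower bounds rest on the next lemma. It produces data for which the
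best candidate in a list might be exactly right or badly wrong. From now on,
$a=1/8$ and $d_0=131^2$.

\begin{lemma}\label{lem:code}
For every $d\ge d_0$ there are a list $c^1,\dots,c^N\in\{\pm1\}^d$ with
$N\le e^{d/32}$, a prior $\Pi$ on $\{\pm1\}^d$, and a Borel set $G$ in the
centered ball of radius $2\sqrt d$, with the following properties. Let
$c\sim\Pi$ and $Y\mid c\sim N(ac,I_d)$, and let $\hat c=\hat c(Y)$ maximize
$\ip{c^j}{Y}$ over the list. Then $\Pp(Y\in G)\ge1/(32\sqrt d)$, and for
$Y\in G$,
\[
\Pp(c=\hat c\mid Y)\ge0.199,\qquad
\Pp(\ip{c}{\hat c}\le d/2\mid Y)\ge0.199 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:best}]
Let $e_0,\dots,e_{n-1}$ be the standard basis, and put $d=\lfloor r/256\rfloor$.

Suppose first that $d<d_0$. Use the single column $e_0$ and the two means
$\sqrt n\,e_1$ and $(\sqrt n-1)e_1$. Then $\Err=n+y_0^2+\|\mu\|^2$, so for each
$y$ the two possible values of $\Err$ differ by at least $\sqrt n$. The two laws
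of $y$ have total variation distance at most $0.4$. Hence, for every $T$, one of
the means satisfies
\begin{equation}\label{eq:twopoint}
\Pp(|T-\Err|\ge\sqrt n/2)\ge0.3 .
\end{equation}
This proves the theorem when $r$ is bounded.

Now let $d\ge d_0$, and identify $\R^d$ with the span of $e_1,\dots,e_d$. Take
\[
x_j=e_0+c^j/\sqrt d\quad(1\le j\le N),\qquad
\mu=\tfrac12\sqrt n\,e_0+ac,\quad c\sim\Pi .
\]
The design with columns $x_j$ has rank at most $d+1\le r$. The norm of $\mu$ does
not depend on $c$, and $\|\mu\|^2\le n$. Let $Y=(y_1,\dots,y_d)$. The other
coordinates of $y$ are independent of $(c,Y)$.

The event $\{Y\in G,\ y_0\ge\sqrt n/4\}$ has probability at least
$1/(64\sqrt d)$. On it, $\ip{x_j}{y}\ge\sqrt n/4-2\sqrt d\ge\sqrt n/8$ for all
$j$. All columns have squared norm $2$, so best subset selection returns
$\hmu=\gamma(e_0+\hat c/\sqrt d)$ with $\gamma\ge\sqrt n/16$. It follows that
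\[
\Err=E_0+\frac{2a\gamma}{\sqrt d}\big(d-\ip{c}{\hat c}\big),
\]
where $E_0$ is a function of $y$. By Lemma~\ref{lem:code}, each of the events
$\{\Err=E_0\}$ and $\{\Err\ge E_0+\sqrt{nd}/128\}$ has posterior probability at
least $0.199$. So under the prior, every $T$ satisfies
\[
\Pp\big(|T-\Err|\ge\sqrt{nd}/256\big)\ge\frac{0.199}{64\sqrt d}.
\]
The same inequality then holds at some $\mu$ in the support of the prior, and
the theorem follows.
\end{proof}

\section{Arbitrary selection rules}\label{sec:arbitrary}

We now drop Assumption~\ref{A:pen} and return to the setting of \cite{tian}. Let
$\{H_M:M\in\mathcal M\}$ be a family of orthogonal projections, and let
$\hM:\R^n\to\mathcal M$ be any measurable map. The reported fit is
\[
\hmu=H_{\hM(y^*)}\,y,\qquad y^*=y+\omega,\qquad \omega\sim N(0,\alpha I),
\]
with $\omega$ independent of $y$. The case $\alpha=0$ is selection without
randomization, and we then read $1/\alpha=\infty$. Define
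\[
\mathcal R(n,L,\alpha)=\sup_{|\mathcal M|\le e^L,\ \hM}\ \inf_T\
\sup_{\|\mu\|^2\le n}\ \frac{\E(T-\Err)^2}{n^2}.
\]
The estimator $T$ sees both $y$ and $\omega$. It may be designed for the given
projections and rule, and it may use unlimited computation.

\begin{theorem}\label{thm:arbitrary}
Let $1\le L\le n$, $0\le\alpha\le1$ and $\lambda=\min(L,1/\alpha)$. Then
\[
\frac{\min(\lambda,n^{2/3})}{Cn}\le\mathcal R(n,L,\alpha)\le\frac{C\lambda}{n}.
\]
The lower bound also holds in probability: for some rule, every $T$ satisfies
\[
\sup_{\|\mu\|^2\le n}
\Pp\Big(|T-\Err|\ge C^{-1}\sqrt{n\min(\lambda,n^{2/3})}\Big)\ge\frac16 .
\]
\end{theorem}

\subsection{The upper bound}

The upper bound is attained by one of two known estimators. The first is
$C_p=\|y-\hmu\|^2+2\,\mathrm{tr}H_{\hM}$. The second is
\begin{equation}\label{eq:tian}
T^{\mathrm{rand}}=C_p+\frac2\alpha\ip{\omega}{\hmu}.
\end{equation}
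This is the estimator of \cite{tian} after subtracting the observed, mean zero
quantity $\|\omega\|^2/\alpha^2-n/\alpha-2\ip{\omega}{y}/\alpha$. The correction
involving $\|\omega\|^2$ is also used in \cite{oliveira}.

\begin{proof}[Proof of the upper bound]
On the event $\hM=M$, the difference $C_p-\Err$ equals
\[
\Delta_M=2\ip{(I-H_M)\mu}{\eps}+(\|\eps\|^2-n)
-2(\|H_M\eps\|^2-\mathrm{tr}H_M).
\]
The moment bounds for Gaussian and $\chi^2$ variables give
$\|\Delta_M\|_{L^m}\le C(\sqrt{nm}+m)$. With $m=L+1$,
\[
\big\|\max_M|\Delta_M|\big\|_{L^2}\le e^{L/m}\max_M\|\Delta_M\|_{L^m}
\le C\sqrt{nL}.
\]

For $\alpha>0$, put $\zeta=\eps-\omega/\alpha$. This vector is
$N(0,(1+1/\alpha)I)$ and is independent of $y^*$. By \eqref{eq:identity},
\[
T^{\mathrm{rand}}-\Err=\|\eps\|^2-n+2\ip{\mu}{\eps}
-2\big(\ip{\hmu}{\zeta}-\mathrm{tr}H_{\hM}\big).
\]
We have $y=w+\alpha\zeta/(1+\alpha)$ with $w=\mu+(y^*-\mu)/(1+\alpha)$. So, given
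$y^*$, the last bracket is the sum of a centered Gaussian variable with variance
at most $(1+1/\alpha)\|w\|^2$ and a centered $\chi^2$ variable with at most $n$
degrees of freedom. Since $\E\|w\|^2\le2n$, we get
$\E(T^{\mathrm{rand}}-\Err)^2\le Cn/\alpha$.
\end{proof}

\subsection{The lower bound}

We place a constant multiple of $\sqrt d$ independent copies of the prior in
Lemma~\ref{lem:code} side by side. With high probability one copy is ambiguous,
and the rule selects its best candidate. A factor common to all predictors then
turns the ambiguity into an error of order $\sqrt{nd}$. The copies occupy order
$d^{3/2}$ coordinates, which is why the construction stops at $d\asymp n^{2/3}$.

\begin{proof}[Proof of the lower bound]
Let
\[
d=\lfloor\min(\lambda,\delta n^{2/3})\rfloor,\qquad
k=\lceil160\sqrt d\,\rceil,\qquad p=2kd .
\]
Here $\delta\in(0,1)$ is an absolute constant, small enough that
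$p+1\le n/352^2$ whenever $d\ge1$. If $d<d_0$, then $\min(\lambda,n^{2/3})$ is
bounded and \eqref{eq:twopoint} suffices. Assume $d\ge d_0$.

\emph{The design and the prior.} Reserve coordinate $0$, and label $p$ other
coordinates by triples $j=(\ell,i,u)$ with $1\le\ell\le k$, $1\le i\le d$ and
$u=\pm1$. The columns of $X$ are
\[
x_j=e_j+e_0/\sqrt d .
\]
Draw $c_1,\dots,c_k$ independently from $\Pi$, and let $\mu=X\beta$, where
\[
\beta_{(\ell,i,u)}=\tau+\tfrac12huc_{\ell,i},\qquad
\tau=\frac{\sqrt{nd}}{2p},\qquad h=a\sqrt{2(1+\alpha)} .
\]
Note that $\sqrt2/8\le h\le1/4$. We have $\mu_0=\sqrt n/2$ and $\mu_j=\beta_j$.
Thus $\|\mu\|^2=n/4+n/(8k)+ph^2/4\le n$, whatever the values of the $c_\ell$.

\emph{The rule.} Set
\[
Y_{\ell,i}=\frac{y^*_{(\ell,i,1)}-y^*_{(\ell,i,-1)}}{\sqrt{2(1+\alpha)}} .
\]
The pairs $(c_\ell,Y_\ell)$ are independent copies of the pair in
Lemma~\ref{lem:code}. The sums $y^*_{(\ell,i,1)}+y^*_{(\ell,i,-1)}$ and the
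remaining coordinates of $y^*$ are independent of these pairs. The event
$A=\{Y_\ell\in G\text{ for some }\ell\}$ has probability at least
$1-e^{-5}>0.993$. Let $\hat\ell$ be the first such index, with $\hat\ell=1$ off
$A$. Write $c=c_{\hat\ell}$ and $\hat c=\hat c(Y_{\hat\ell})$. The rule selects
the $d$ variables
\[
\hM=\{(\hat\ell,i,\hat c_i):1\le i\le d\}
\]
and fits them by least squares. It chooses among at most $kN\le e^d\le e^L$
models.

\emph{A testing bound.} Consider the events
\[
A_0=A\cap\{c=\hat c\},\qquad A_1=A\cap\{\ip{c}{\hat c}\le d/2\}.
\]
We claim that every test $\phi=\phi(y,\omega)\in\{0,1\}$ satisfies
\begin{equation}\label{eq:test}
\Pp(A_0,\ \phi=1)+\Pp(A_1,\ \phi=0)\ge0.177 .
\end{equation}
Condition on a value of $y^*$ for which $A$ occurs. Each of $A_0,A_1$ then has
probability at least $0.199$, and the blocks $c_\ell$ remain independent. If
$\alpha=0$, there are no other data. If $\alpha>0$, the other data amount to
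$y-\omega/\alpha$, which given $(\mu,y^*)$ is $N(\mu,(1+1/\alpha)I)$. Changing
one block moves $\mu$ by at most $h\sqrt{2d}$. In standard deviations this is
$2a\sqrt{d\alpha}\le1/4$. So the conditional laws of the other data under $A_0$
and $A_1$ have total variation distance at most $1/(4\sqrt{2\pi})<0.1$. The left
side of \eqref{eq:test} is therefore at least $0.993\times0.199\times0.9>0.177$.

\emph{Separation of the prediction errors.} Let $\hat\beta\in\R^d$ be the fitted
coefficients, and let $S=\{i:c_i\ne\hat c_i\}$. For the $i$th selected column
$x_j$,
\begin{equation}\label{eq:inner}
\ip{x_j}{\mu}=\frac{\sqrt n}{2\sqrt d}+\tau+\frac h2-h\,\ind(i\in S).
\end{equation}
Expanding \eqref{eq:err} gives
\[
\Err=E_0+2h\sum_{i\in S}\hat\beta_i ,
\]
where $E_0$ is a function of the data. On $A_0$ the set $S$ is empty. On $A_1$ it
has at least $d/4$ elements.

Restrict attention to the $p+1$ coordinates in use, and write $y=\mu^0+z$, where
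$\mu^0_0=\sqrt n/2$ and $\mu^0_j=\tau$. By Markov's inequality, outside an event
of probability $0.01$,
\[
\|z\|\le\tfrac12h\sqrt p+10\sqrt{p+1}\le11\sqrt{p+1}\le\sqrt n/32 .
\]
The selected Gram matrix is $I+\mathbf 1\mathbf 1^T/d$. Regressing $\mu^0$ on the
selected columns therefore gives every coefficient the value
$\tau/2+\sqrt n/(4\sqrt d)$. Regressing $z$ gives a coefficient vector of norm at
most $\|z\|$. So on $A_1$, outside the exceptional event,
\[
\Err-E_0\ge2h\Big(\frac d4\cdot\frac{\sqrt n}{4\sqrt d}
-\sqrt d\cdot\frac{\sqrt n}{32}\Big)=\frac{h\sqrt{nd}}{16}
\ge\frac{\sqrt{nd}}{100}.
\]
Given $T$, apply \eqref{eq:test} to $\phi=\ind(T\ge E_0+\sqrt{nd}/200)$. Under
the prior, and hence at some $\mu$ in its support,
\[
\Pp\big(|T-\Err|\ge\sqrt{nd}/200\big)\ge0.177-0.01>1/6 .
\]
This proves both lower bounds.
\end{proof}

\begin{remark}
The lower bound also holds for rules that select a single variable. Replace each
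model by the one column $\sum_{j\in M}x_j$. This replaces every $\hat\beta_i$ by
the average of the $\hat\beta_i$, and the estimates above are unchanged. Now take
$L=\sqrt n$ and $\alpha=0$. We conclude that $n^{-1/2}$ is the exact minimax rate
under the size condition $K^2\log p=O(\sqrt n)$ of \cite{tian}, when the accuracy
condition is replaced by $\|\mu\|^2\le n$.
\end{remark}

\subsection{Two consequences}

Suppose that an analyst runs a penalized search, inspects the result, and then
fits some further variables to the residual. Our two rates combine to give the
exponent of the mean squared error for such procedures.

\begin{corollary}\label{cor:two}
Consider fits $\hmu=\hmu_1+H_{\hM(y)}(y-\hmu_1)$. Here $\hmu_1$ satisfies
Assumption~\ref{A:pen} with $\pen(0)=0$, and $\hM$ chooses arbitrarily among at
most $\exp(n^{2/3})$ projections of rank at most $n^{2/3}$. In the worst case
over such procedures, the minimax mean squared error for $\Err/n$ on
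$\{\|\mu\|^2\le n\}$ lies between $C^{-1}n^{-1/3}$ and $Cn^{-1/3}\log^2n$.
\end{corollary}

\begin{proof}
For the lower bound take $\hmu_1=0$ and the rule constructed above. For the upper
bound let $\hErr_1$ be the output of Algorithm 1 for $\hmu_1$, and use
$T=\hErr_1+\|y-\hmu\|^2-\|y-\hmu_1\|^2$. By \eqref{eq:identity}, the errors of
$T$ and $\hErr_1$ differ by at most $2\|y-\hmu_1\|\max_M\|H_M\eps\|$. In $L^4$,
the first norm is $O(\sqrt n)$ by \eqref{eq:growth}, and the maximum is
$O(n^{1/3})$ by Gaussian concentration and a union bound. Now apply H\"older's
inequality and Theorem~\ref{thm:upper}.
\end{proof}

The construction also limits inference after selection. Let
$\theta_M=\mathbf 1^T(X_M^TX_M)^{-1}X_M^T\mu$ be the sum of the coefficients in
model $M$. Measure lengths in units of its least squares standard error.
Simultaneous intervals \cite{berk} cover $\theta_{\hM}$ with length $O(\sqrt L)$.
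Intervals based on $y-\omega/\alpha$, as in \cite{tiantaylor,leiner}, have length
$O(\alpha^{-1/2})$. Neither method uses the form of the rule. In the worst case,
using it cannot improve the order of the length.

\begin{corollary}\label{cor:interval}
Take the design and rule above, with $d\ge d_0$. Suppose an interval computed
from $(y,\omega)$ covers $\theta_{\hM}$ with probability at least $0.9$ for all
$\|\mu\|^2\le n$. Then, for some such $\mu$, its length is at least $\sqrt d/32$
standard errors with probability at least $0.07$.
\end{corollary}

\begin{proof}
The standard error is $\sqrt{d/2}$. By \eqref{eq:inner},
$\theta_{\hM}=\theta^*-h|S|/2$ for a constant $\theta^*$. Let $\phi=0$ exactly
when the interval contains $\theta^*$. If this test makes one of the errors in
\eqref{eq:test}, then the interval either misses $\theta_{\hM}$ or has length at
least $hd/8\ge(\sqrt d/32)\sqrt{d/2}$. Under the prior, the second possibility
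thus has probability at least $0.177-0.1$.
\end{proof}

\section{Discussion}\label{sec:discussion}

For a search that optimizes a penalized criterion, the optimal values at a few
noise levels give a nearly minimax estimator of prediction error. For an
arbitrary search of moderate size, the worst-case rate is set by the number of
models and the amount of randomization. Three questions remain open here.
\begin{itemize}
\item For best subset selection alone, our rate is sharp up to a logarithm in
$L^3$, but our bounds do not meet in $L^2$. At $r=n$ they place the minimax mean
squared error for $\Err/n$ between $n^{-1/2}$ and $n^{-1/3}\log^2n$. The design
in Theorem~\ref{thm:best} also has exponentially many columns.
\item Theorem~\ref{thm:arbitrary} does not determine the rate when
$\min(L,1/\alpha)$ exceeds $n^{2/3}$. We conjecture that it stays at $n^{-1/3}$,
up to logarithms, for all larger searches. We have proved only the lower bound,
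and the upper bound for the procedures in Corollary~\ref{cor:two}.
\item Theorem~\ref{thm:upper} needs exact minimizers. It does not cover forward
stepwise regression or the relaxed Lasso. The upper bound in
Theorem~\ref{thm:arbitrary} applies to these procedures, but their own minimax
rates may be faster.
\end{itemize}

\section{Proofs of the lemmas}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
Let $P$ be the orthogonal projection on $V$. The function
\[
\Phi(y)=\tfrac12\{\|y\|^2-Q(y)\}
=\max_{v\in V}\big\{\ip{v}{y}-\tfrac12\|v\|^2-\tfrac12\pen(v)\big\}
\]
is convex, depends on $y$ only through $Py$, and has $\hmu(y)$ as a subgradient.
So $\hmu=\nabla\Phi$ almost everywhere, and this gradient depends only on $Py$.
For almost every $z\in V$ we may define
\[
F(z)=\ip{\nabla\Phi(\mu+z)-P\mu}{z}.
\]
By \eqref{eq:growth}, $|F(z)|\le\|z\|(\sqrt{Bn}+2\|z\|)$.

Let $Z=P\eps$, a standard Gaussian vector in $V$. Since $\E\ip{\mu-P\mu}{\eps}=0$,
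we have $\rho f(\rho)=\E F(\rho Z)$. For $1\le\rho\le4$ the bound on $F$ gives
$\|F(\rho Z)\|_{L^2}\le C\sqrt{nr}$, and so $|f(\rho)|\le C\sqrt{nr}$. As $F$ has
polynomial growth, we may differentiate the density of $\rho Z$ under the
integral:
\[
\frac{d}{d\rho}\{\rho f(\rho)\}=\frac1\rho\,\E\big[F(\rho Z)(\|Z\|^2-r)\big].
\]
By the Cauchy--Schwarz inequality, the right side is at most
$C\sqrt{nr}\sqrt{2r}$ in absolute value. Hence $|f'|\le Cr\sqrt n$ on $[1,2]$,
which bounds $\kappa$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
The first term of \eqref{eq:xi} has $L^m$ norm at most
$C(\sqrt{mn}+m)\le C'\sqrt{mn}$. For the second, write
$\omega=\sqrt{2s+s^2}\,W$ with $W$ standard Gaussian. Let
$\theta=\arctan\sqrt{2s+s^2}$, so that $\cos\theta=1/(1+s)$ and
$\theta\le\sqrt{3s}$. Put
\[
g(z)=Q(\mu+(1+s)z),\qquad Z_u=\eps\cos u+W\sin u,\qquad
Z_u'=-\eps\sin u+W\cos u .
\]
For each $u$, the vectors $Z_u$ and $Z_u'$ are independent and standard Gaussian.
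The function $g$ is locally Lipschitz. By Rademacher's and Fubini's theorems, it
is almost surely differentiable at $Z_u$ for almost every $u$. Therefore
\[
Q(y+\omega)-Q(\mu+(1+s)\eps)=g(Z_\theta)-g(Z_0)
=\int_0^\theta\ip{\nabla g(Z_u)}{Z_u'}\,du .
\]
Since $\sqrt Q$ is $1$-Lipschitz, $\|\nabla Q\|\le2\sqrt Q$, and
\eqref{eq:growth} gives $\|\nabla g(z)\|\le4(\sqrt{Bn}+2\|z\|)$. Conditioning on
$Z_u$, we find that the integrand has $L^m$ norm at most
\[
\sqrt m\,\big\|\,\|\nabla g(Z_u)\|\,\big\|_{L^m}\le C\sqrt{mn}.
\]
By Minkowski's inequality the integral has $L^m$ norm at most $C\sqrt{smn}$.
Dividing by $s$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Let $\Pi_0$ be the uniform law on $\{\pm1\}^d$. The density of $N(ac,I_d)$,
divided by its average over $\Pi_0$, is
\[
\Lambda(c,Y)=\prod_{i=1}^d\frac{e^{ac_iY_i}}{\cosh(aY_i)} .
\]

\emph{The length of the list.} Suppose for now that $c\sim\Pi_0$. Then
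$\log\Lambda(c,Y)$ is a sum of $d$ independent copies of $aW-\log\cosh(aW)$, with
$W\sim N(a,1)$. Since $0\le\log\cosh x\le x^2/2$, the mean $\iota$ of one copy
satisfies
\[
1/131\le a^2(1-a^2)/2\le\iota\le a^2=1/64 .
\]
Each copy is a $2a$-Lipschitz function of $W$, so its variance is at most $1/16$.
Also $\E\|Y\|^2=(1+a^2)d$. By the inequalities of Chebyshev and Markov,
\[
\Pp\big(|\log\Lambda(c,Y)-d\iota|\le\sqrt d,\ \|Y\|\le2\sqrt d\big)\ge1/2 .
\]
As $d\ge131^2$, the interval $[d\iota-\sqrt d,\,d\iota+\sqrt d]$ lies in
$[0,d/32]$. It meets at most $4\sqrt d$ of the intervals
$[j\log2,(j+1)\log2)$. So there is a power of two $N\in[1,e^{d/32}]$ with
\begin{equation}\label{eq:window}
\Pp\big(N\le\Lambda(c,Y)<2N,\ \|Y\|\le2\sqrt d\big)\ge\frac1{8\sqrt d}.
\end{equation}

\emph{The prior.} Draw $c^1,\dots,c^N$ independently from $\Pi_0$, and let
\[
\Pi=\frac12\Pi_0+\frac1{2N}\sum_{j=1}^N\delta_{c^j}.
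\]
Under this prior, the posterior weights $w_0,w_1,\dots,w_N$ of the $N+1$
components are proportional to $1,\Lambda(c^1,Y)/N,\dots,\Lambda(c^N,Y)/N$. Define
\[
G=\Big\{Y:\ \|Y\|\le2\sqrt d,\quad w_0\ge1/5,\quad\max_{j\ge1}w_j\ge1/5\Big\}.
\]

We bound $\Pp(Y\in G)$ on average over the list. With probability $1/2$, $c$ is
drawn from a component $j\ge1$. Given this $j$, the pair $(c^j,Y)$ satisfies
\eqref{eq:window}. The other entries of the list are independent of this pair,
and each has $\E[\Lambda(c^i,Y)\mid c^j,Y]=1$. So
$\sum_{i\ne j}\Lambda(c^i,Y)\le2N$ with conditional probability at least $1/2$.
When this and the event in \eqref{eq:window} both occur, the unnormalized weights
sum to at most $5$. Then $w_0$ and $w_j$ are both at least $1/5$, and $Y\in G$.
The average of $\Pp(Y\in G)$ is thus at least $1/(32\sqrt d)$. Fix a list that
attains this bound.

\emph{The posterior.} Let $Y\in G$. The largest of $w_1,\dots,w_N$ belongs to
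$\hat c$, so $\Pp(c=\hat c\mid Y)\ge1/5$. Within the component $\Pi_0$, the
coordinates of $c$ are independent given $Y$, with means $\tanh(aY_i)$. In that
component, $\ip{c}{\hat c}$ has conditional variance at most $d$ and conditional
mean at most $a\sum_i|Y_i|\le a\sqrt d\,\|Y\|\le d/4$. Chebyshev's inequality now
gives
\[
\Pp(\ip{c}{\hat c}\le d/2\mid Y)\ge\frac15\Big(1-\frac{16}d\Big)\ge0.199 .
\qedhere
\]
\end{proof}

\end{document}
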